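# *Sort-n-Pool*: Sample Complexity of Order-Preserving Multi-class Calibration up to Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Kailkhura and Han (2020) asked for post-hoc calibrators that are accuracy-preserving, data-efficient and expressive, and proposed pooling data across classes. We determine how much pooling saves when the entire probability vector must be calibrated.

We split the $L$ classes into $m$ groups and measure the expected calibration error after a random relabeling within groups. This is canonical calibration for $m=L$, and calibration of the sorted vector for $m=1$. On every distribution, the calibrator must reach expected error $\varepsilon$ and increase the expected loss by at most $\delta$. It may tie two classes of a group but may not reverse them. For $m=1$, small $\varepsilon,\delta$, and $L$ large in terms of $\delta$, we prove that the sample complexity is $\varepsilon^{-2}$ times

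- $\exp(\Theta(\delta^{-1/3}))$ for the Brier loss,
- $(\log L)^{\Theta(1/\delta)}$ for the hardest symmetric proper loss with values in $[0,1]$,
- $L^{\Theta(\delta^{-1/2}\log(1/\delta))}$ for the log loss.

The Brier upper bound holds for every $L$. For $m\le1/\delta$ sufficiently large groups, the optimal Brier exponent is of order $m^{2/3}\delta^{-1/3}$. One procedure attains all the upper bounds. Under a Lipschitz assumption, we also give bounds with matching exponents for estimating the Euclidean version of this calibration error.

## 1. Introduction

Users of a classifier often rely on much more than its largest probability. Top-$k$ lists, prediction sets, abstention rules and truncated sampling use many entries of the prediction vector. Neural networks often report miscalibrated probabilities (Guo et al., 2017), so a correction is commonly fitted on held-out data.

Standard corrections include histogram binning, isotonic regression (Zadrozny & Elkan, 2001; 2002) and temperature scaling. Zhang et al. (2020) proposed three requirements for such methods: accuracy preservation, data efficiency and expressive power. Their *data ensemble* fits one monotone function to the data of all classes. They predicted, and observed, a trade-off between efficiency and expressivity as the number of classes grows. Sharing across classes also underlies the order-invariant networks of Rahimi et al. (2020) and the shared binning of Patel et al. (2021). These works leave a basic question open. *Can pooling calibrate the whole prediction vector, without damaging the classifier, from an amount of data that does not grow with the number of classes?*

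The sharpest existing guarantees concern scalar predictions (Kumar et al., 2019; Sun et al., 2023; Hu et al., 2026), reductions to scalar problems (Gupta & Ramdas, 2022), or pooling across binary tasks (Li & Yang, 2026). For full vectors, even auditing canonical calibration can take exponentially many samples in $L$ (Gopalan et al., 2024). Efficient methods therefore restrict the complexity of the calibration tests (Zhao et al., 2021; Gopalan et al., 2024) or change the error measure. For example, Bairaktari & Nguyen (2025) obtain polynomial sample sizes for a binned $\ell_p$ error with $p>1$, whereas the usual expected calibration error (ECE) corresponds to $p=1$.

Evaluation meets the same obstacle, since the rate of the kernel estimator of Zhang et al. deteriorates with $L$. The notions closest to ours examine a fixed number of the largest probabilities (Vaicenavicius et al., 2019; Gupta et al., 2021; Sun et al., 2024). We keep all $L$ probabilities and allow arbitrary measurable tests. Only the names of pooled classes are hidden.

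Our contributions are the following.

1. We give a calibrator, *Sort-n-Pool*, with distribution-free guarantees on this calibration error, on the loss and on accuracy. For the Brier loss, its sample size depends on the number of class groups and not on the number of classes.
2. For small tolerances and sufficiently large groups, we prove that its sample size is optimal up to absolute constants in the exponent. We do this for the Brier loss, the hardest bounded symmetric proper loss, and the log loss. With a fixed number of groups, the dependence on $L$ is respectively constant, polylogarithmic and polynomial.
3. We show that the Brier version asymptotically matches every order-preserving map that treats pooled classes symmetrically.
4. Under a Lipschitz assumption, we determine the corresponding exponent for evaluating the Euclidean calibration error.

Several ingredients are classical. Unbiased rounding of forecasts appears in Kakade & Foster (2004), and geometric blocks of ranks in Birgé (1987). Our count of bins is a count of partitions into squares (Hardy & Ramanujan, 1918), and a similar cube-root exponent occurs in the compression of sample profiles (Acharya et al., 2012). The lower bounds use random sign perturbations, as in Paninski (2008) and Lee et al. (2023).

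## 2. Definitions and Desiderata

Let $\Delta$ be the probability simplex in $\mathbb R^L$. Let $Z\in\Delta$ be the prediction, $Y\in[L]$ the label and $e_Y$ its one-hot vector. Logarithms are natural, all maps are measurable, and $c,C$ denote positive absolute constants.

The classes are partitioned into $m$ given groups, which we take to be intervals of $[L]$. Let $G$ be the group of permutations that map each of these intervals to itself. It acts on vectors by permuting coordinates. A map $\varphi$ is *equivariant* if $\varphi(\sigma z)=\sigma\varphi(z)$ for all $\sigma\in G$.

Let $\sigma_z\in G$ sort $z$ in nonincreasing order within each group, with ties broken by index. Write $z^\downarrow=\sigma_z z$, and let $\Delta^\downarrow$ be the set of such sorted vectors.

### 2.1 Calibration Error

**Definition 2.1.** The *calibration error up to relabeling* of $T:\Delta\to\Delta$ is
$$
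\mathrm{ECE}_G(T)=\sup_\varphi\ \mathbb E\langle\varphi(T(Z)),\,e_Y-T(Z)\rangle ,
$$
where $\varphi:\Delta\to[-1,1]^L$ ranges over all equivariant maps.

Equivalently, for an independent uniform $\sigma\in G$,
$$
\mathrm{ECE}_G(T)=\mathbb E\big\|\sigma T(Z)-\mathbb E[e_{\sigma Y}\mid\sigma T(Z)]\big\|_1 .
$$
To see this, write the right side as a supremum over arbitrary tests $\psi$, and note that $t\mapsto\mathbb E_\sigma\,\sigma^{-1}\psi(\sigma t)$ ranges over exactly the equivariant tests. Thus $\mathrm{ECE}_G$ is the canonical $\ell_1$ ECE when $m=L$, or when the law of $(T(Z),Y)$ is $G$-invariant. Otherwise it can be smaller, because it ignores differences between pooled classes.

Already for $m=1$, it controls every set-valued rule that ignores class names, such as top-$k$, threshold and cumulative-mass sets with ties included. The coverage of such a set, conditional on the entire sorted output, differs from its predicted mass by at most $\mathrm{ECE}_G$ on average.

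### 2.2 Calibration Step

A loss assigns to $t\in\Delta$ a nonnegative vector $\ell(t)=(\ell(t,l))_{l\in[L]}$. It is *proper* if $\langle\ell(q),q\rangle\le\langle\ell(t),q\rangle$ for all $q,t$. It is *symmetric* if $t\mapsto\ell(t)$ is equivariant. The Brier loss $\|t-e_l\|_2^2$ and the log loss $-\log t_l$ have both properties.

**Definition 2.2.** A map $T$ is *order-preserving* if $z_k>z_l$ implies $T_k(z)\ge T_l(z)$ whenever $k$ and $l$ lie in the same group.

Unlike Zhang et al., we allow ties in the output. This is necessary for a distribution-free result. If $m=1$, the scores are distinct and the label is always the second-ranked class, then every strictly order-preserving map has $\mathrm{ECE}_G\ge1/2$.

**Definition 2.3.** The *sample complexity* $n^*_\ell(\varepsilon,\delta)$ is the least $n$ for which some randomized learner turns $n$ independent copies of $(Z,Y)$ into an order-preserving map $T$ such that, for every law of $(Z,Y)$,
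$$
\mathbb E\,\mathrm{ECE}_G(T)\le\varepsilon,
\qquad
\mathbb E\,\ell(T(Z),Y)\le\mathbb E\,\ell(Z,Y)+\delta . \tag{1}
$$
The expectations include the sample and the learner's randomness.

The second condition prevents the learner from becoming calibrated by discarding the prediction.

## 3. Designing Calibration Methods

### 3.1 Accuracy-Preserving Calibration by Pooling

We bin predictions by a coarse version of their loss vector.

**Definition 3.1.** A *sketch* of $\ell$ is a family of maps $b_U:\Delta^\downarrow\to\mathbb R^L$, indexed by a uniform $U\in[0,1]$ and each of finite range, such that for every $z\in\Delta^\downarrow$:

- (S1) $b_U(z)$ is nondecreasing within each group;
- (S2) $\langle b_U(z),q\rangle\ge\langle\ell(q),q\rangle$ for all $q\in\Delta^\downarrow$;
- (S3) $\mathbb E_U\,b_U(z)\le\ell(z)+\delta/2$ entrywise.

Given a sketch, Sort-n-Pool draws $U$ once and proceeds as follows.

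**Step 1 (Sorting).** The *cell* of $z$ is $\kappa=(b_U(z^\downarrow),g)$, where $g$ is the group containing the top class of $z$, with ties broken by index. The *blocks* of the cell are the maximal runs of positions within a group on which the sketch vector is constant. The first position of group $g$ is split off as a block of its own.

**Step 2 (Data ensemble).** Replace each label by its sorted position $R=\sigma_Z(Y)$. In each cell, compute the empirical frequency of every block and spread it evenly over that block. Call the resulting vector $\hat p^\kappa$. Use the uniform vector in empty cells.

**Step 3 (Isotonic regression).** Let $t^\kappa=\Pi\hat p^\kappa$, where $\Pi$ is nonincreasing least-squares isotonic regression within each group. For $z$ in cell $\kappa$, output
$$
T(z)=\sigma_z^{-1}\big((1-\tau)t^\kappa+\tau\mathbf 1/L\big).
$$
Here $\tau\in(0,1/2]$ for the log loss, and $\tau=0$ otherwise.

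The map $T$ is order-preserving. For $m=1$, it leaves every top-$k$ prediction unchanged when output ties are broken by the original ranking.

**Proposition 3.2.** *Let $\ell$ be proper and symmetric. Suppose that for every $U$ there are at most $S$ pairs (cell, block). Suppose also that the entries of each sketch vector, and of the loss vector of each possible output, differ by at most $B$. Then, for every distribution,*
$$
\mathbb E\,\mathrm{ECE}_G(T)\le2\sqrt{S/n}+2\tau,
$$
$$
\mathbb E\,\ell(T(Z),Y)\le\mathbb E\,\ell(Z,Y)+\delta/2+2\tau+2B\sqrt{S/n}.
$$
*For every $m$, with output ties broken uniformly at random, the expected top-1 accuracy drops by at most $2\sqrt{S/n}$.*

The proof is in Appendix A.

### 3.2 The Efficiency–Expressivity Trade-off

Define
$$
H_{\rm Br}(m,\delta)=
\begin{cases}
m^{2/3}\delta^{-1/3},&m\delta<1,\\
\delta^{-1}\log(em\delta),&m\delta\ge1.
\end{cases}
$$

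**Theorem 3.3 (Main result).** *There are absolute constants $c_0,c,C>0$ such that, for $0<\varepsilon,\delta\le c_0$,*
$$
\varepsilon^{-2}e^{cH}\ \le\ n^*_\ell(\varepsilon,\delta)\ \le\ \varepsilon^{-2}e^{CH}
$$
*in each of the following cases.*

| Loss | $H$ | Upper bound requires | Lower bound requires |
|---|---|---|---|
| (a) Brier | $H_{\rm Br}(m,\delta)$ | no condition | if $m\delta<1$, all group sizes $\ge4(m\delta)^{-1/3}$ |
| (b) symmetric, proper, values in $[0,1]$ | $m\delta^{-1}\log\log L$ | $L\ge16$ | $\log L\ge\delta^{-2}$, all group sizes $\ge\sqrt L$ |
| (c) log | $m\delta^{-1/2}\log(1/\delta)\log L$ | $L\ge1/\delta$ | $L\ge\delta^{-4}$, all group sizes $\ge\sqrt L$ |

*In (b), the upper bound holds for each such loss, known to the learner, and the lower bound holds for some such loss depending on $\delta$ and the groups.*

*Sort-n-Pool attains all three upper bounds, and its expected top-1 accuracy drop is at most $\varepsilon$. The lower bounds hold even if (1) is required only for $G$-invariant laws. In (a) and (b), they also hold without order preservation.*

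The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Remark.** Part (a) quantifies the trade-off anticipated by Zhang et al. Distinguishing all $L\ge1/\delta$ classes costs $\varepsilon^{-2}(eL\delta)^{\Theta(1/\delta)}$ samples. Pooling all of them costs $\varepsilon^{-2}\exp(O(\delta^{-1/3}))$ for every $L$.

In terms of $n$, for $m=1$ and any fixed $a<1/2$, error $n^{-a}$ is attainable with a Brier increase of $O((\log n)^{-3})$. For large $L$, this increase cannot be improved even if only a small constant calibration error is required.

The cube root has a short explanation. Rounding each probability to the grid $\{hj^2\}$ costs $O(h)$ in Brier loss, whatever $L$ is. Once class names are forgotten, a rounded vector is a partition into squares of an integer of size $O(1/h)$. There are $\exp(O(h^{-1/3}))$ such partitions.

### 3.3 Expressivity and Composition

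Sort-n-Pool also competes with maps other than the identity. Lipschitz constants below refer to the Euclidean norm.

**Proposition 3.4.** *Let $\ell$ be the Brier loss, and run Sort-n-Pool with the sketch of Appendix B.1 on $n\ge\varepsilon^{-2}e^{CH_{\rm Br}(m,\delta)}$ samples. For every $\Lambda$-Lipschitz, equivariant, order-preserving map $F$,*
$$
\mathbb E\,\ell(T(Z),Y)\le\mathbb E\,\ell(F(Z),Y)+3\Lambda\sqrt\delta+2\varepsilon .
$$
*If the distribution is fixed and $\varepsilon,\delta\to0$ subject to this bound on $n$, the limit superior of the expected loss is at most the loss of any equivariant, order-preserving map.*

The proof is in Appendix D.

Since Theorem 3.3 is distribution-free, one can first fit any strictly order-preserving calibrator on separate data and apply Sort-n-Pool to its outputs. The composition has expected calibration error at most $\varepsilon$ and keeps the loss of the first stage up to $\delta$.

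## 4. Evaluating Calibration Errors

Let $\pi_G(z)=\mathbb E[e_{\sigma Y}\mid\sigma Z=z]$, with $\sigma$ uniform on $G$ and independent of $(Z,Y)$. By averaging over $G$, we take $\pi_G$ to be equivariant. The Euclidean calibration error up to relabeling of the original classifier is
$$
\theta=\big(\mathbb E\|Z-\pi_G(Z)\|_2^2\big)^{1/2}.
$$

**Theorem 4.1.** *Let $\varepsilon\le c_0$, and consider all laws for which $\pi_G$ has a $2$-Lipschitz version $\Delta\to\Delta$. For every $L$, there is an estimator with $\mathbb E|\hat\theta-\theta|\le\varepsilon$ that uses $\exp(CH_{\rm Br}(m,\varepsilon^2))$ samples. Under the group-size condition of Theorem 3.3(a) with $\delta=\varepsilon^2$, every such estimator needs $\exp(cH_{\rm Br}(m,\varepsilon^2))$ samples.*

The proof is in Appendix E. No density is assumed for $Z$. For $m=1$, the worst case over $L$ is $\exp(\Theta(\varepsilon^{-2/3}))$.

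## 5. Conclusion

Pooling classes allows calibration of the whole prediction vector up to relabeling, with no reversal of the ranking, at a sample size independent of $L$ when the Brier loss is to be preserved. For the hardest bounded loss and for the log loss, a dependence on $L$ remains, and we have identified its form. The dependence on $1/\delta$ is necessarily superpolynomial when $L$ is unrestricted.

Our bounds match only up to constants in the exponent. We have not optimized these constants or tested the method empirically. Tight bounds for groups smaller than those in Theorem 3.3 are not established here.

## Appendix A. Proof of Proposition 3.2: Guarantees for Sort-n-Pool

Within each group, $t=\Pi x$ is the sequence of slopes of the least concave majorant of the partial sums of $x$ (Robertson et al., 1988). Hence, within each group:

- (P1) $x-t$ sums to zero on every level set of $t$;
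- (P2) the partial sums of $t$ are at least those of $x$, and the totals agree;
- (P3) $x_k=x_{k+1}$ implies $t_k=t_{k+1}$.

In particular, $t^\kappa$ lies in $\Delta^\downarrow$ and is constant on blocks.

**Estimation error.** Fix $U$. Let $P(\kappa)$ and $\hat P(\kappa)$ be the true and empirical cell probabilities. Let $p^\kappa$ be the conditional law of $R$ in cell $\kappa$, averaged over each block. Put
$$
d_\kappa=\|p^\kappa-\hat p^\kappa\|_1,\qquad W=\sum_\kappa P(\kappa)d_\kappa .
$$
We have
$$
P(\kappa)d_\kappa\le\|P(\kappa)p^\kappa-\hat P(\kappa)\hat p^\kappa\|_1+|P(\kappa)-\hat P(\kappa)|.
$$
So $W$ is at most twice the $\ell_1$ error of the empirical distribution on the pairs (cell, block). By Cauchy–Schwarz,
$$
\mathbb EW\le2\sqrt{S/n}. \tag{2}
$$

Now fix a cell, drop the index $\kappa$, and let $t'=(1-\tau)t+\tau\mathbf 1/L$. For an equivariant $\varphi$, applying transpositions shows that $\varphi(t')$ is constant on the level sets of $t$ within each group. It is therefore constant on blocks, so the conditional mean of $\varphi(t')_R$ is $\langle\varphi(t'),p\rangle$. By (P1),
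$$
\langle\varphi(t'),\hat p\rangle=\langle\varphi(t'),t\rangle . \tag{3}
$$

**Calibration.** For a test as in Definition 2.1, the conditional contribution of the cell is
$$
\langle\varphi(t'),p-t'\rangle=\langle\varphi(t'),p-\hat p\rangle+\langle\varphi(t'),t-t'\rangle\le d+2\tau .
$$
Thus $\mathrm{ECE}_G(T)\le W+2\tau$.

**Loss.** Let $b$ be the sketch vector of the cell. We have $\ell(t')\le\ell(t)+2\tau$. Using (3) with $\varphi=\ell$, then (S2), and then (S1) with (P2), we get
$$
\langle\ell(t'),\hat p\rangle=\langle\ell(t'),t\rangle\le\langle b,t\rangle+2\tau\le\langle b,\hat p\rangle+2\tau .
$$
Replacing $\hat p$ by $p$ changes each end by at most $Bd/2$, so
$$
\langle\ell(t'),p\rangle\le\langle b,p\rangle+2\tau+Bd . \tag{4}
$$
The average of $\langle b,p\rangle$ over cells is $\mathbb E\,b_U(Z^\downarrow)_R$. By (S3) and symmetry, its mean over $U$ is at most $\mathbb E\,\ell(Z,Y)+\delta/2$.

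**Accuracy.** Let $\varphi(t')$ be the uniform distribution on the maximizers of $t'$. Let $k$ be the first position of group $g$. Since $\{k\}$ is a block, the original accuracy in the cell is $p_k$. By (3) and (P2),
$$
\langle\varphi(t'),p\rangle\ge\max_l t_l-d/2\ge\hat p_k-d/2\ge p_k-d .
$$
Averaging over cells and applying (2) gives all three claims. ∎

## Appendix B. Proof of Theorem 3.3: Upper Bounds

Take $\tau=\varepsilon\delta/8$ for the log loss. By Proposition 3.2, it suffices to have
$$
n\ge64\,S\max\{\varepsilon^{-2},B^2\delta^{-2}\}.
$$
In all three cases $\log(1/\delta)\le CH$. We therefore need a sketch with $S\le e^{CH}$ and $B\le\varepsilon^{-1}e^{CH}$.

### B.1 Brier loss

Let $h=\delta/6$, and round $z\in\Delta^\downarrow$ to a vector $u$ as follows. If $z_l<h$, set $u_l=0$. If $hj^2\le z_l<h(j+1)^2$ with $j\ge1$, set
$$
u_l=\begin{cases}h(j+1)^2,& z_l>hj^2+Uh(2j+1),\\ hj^2,&\text{otherwise.}\end{cases}
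$$
For fixed $U$, this applies one nondecreasing function to every entry. Also $u_l\le4z_l$.

For $z_l\ge h$ the rounding is unbiased, and its variance is at most $hz_l$. Indeed, with $x=z_l/h$,
$$
x-(x-j^2)\big((j+1)^2-x\big)=\big(x-j(j+1)\big)^2\ge0 .
$$
Including the entries below $h$, we obtain
$$
\mathbb Eu_l\ge z_l-h,\qquad \mathbb E\|u\|_2^2\le\|z\|_2^2+h,\qquad \mathbb E\|u-z\|_2^2\le h. \tag{5}
$$

Set $b_l=\|u-e_l\|_2^2=\|u\|_2^2+1-2u_l$. Then (S1) is clear. Property (S2) follows from $\langle b,q\rangle=\|u-q\|_2^2+\langle\ell(q),q\rangle$, and (S3) follows from (5) because $3h=\delta/2$. We may take $B=8$.

**Counting cells.** The vector $u$ is determined by the numbers $n_{gj}$ of entries equal to $hj^2$ in group $g$. They satisfy $\sum_{g,j}j^2n_{gj}\le4/h=24/\delta$. By the generating function for partitions, the logarithm of the number of such arrays is at most
$$
\frac{24\lambda}{\delta}+m\,\Phi(\lambda),\qquad \Phi(\lambda)=-\sum_{j\ge1}\log(1-e^{-\lambda j^2}),
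$$
for every $\lambda>0$. We have
$$
\Phi(\lambda)=\sum_{i\ge1}\frac1i\sum_{j\ge1}e^{-\lambda ij^2}\le\frac{\sqrt\pi}{2}\zeta(3/2)\lambda^{-1/2}\le3\lambda^{-1/2}.
$$
For $\lambda\ge1$ we also have $\Phi(\lambda)\le e^{-\lambda}/(1-e^{-1})^2\le3e^{-\lambda}$.

Choose $\lambda=(m\delta)^{2/3}$ if $m\delta<1$, and $\lambda=\log(em\delta)$ otherwise. In both cases there are at most $e^{27H}$ arrays. There are $m$ choices of the top group and at most $m+24/\delta+1$ blocks per cell. Hence $S\le e^{CH}$.

### B.2 Stretching along ranks

Let $\gamma=\delta/6$. Divide the ranks $1,2,\dots$ of each group into the intervals $[(1+\gamma)^j,(1+\gamma)^{j+1})$. At most $J=\lceil1+12\delta^{-1}\log L\rceil$ intervals are needed.

Let $u\ge0$ be nonincreasing within groups. Define its *stretch* $\bar u\ge u$ by replacing every entry with the first entry of its interval. Then
$$
\langle\bar u,q\rangle\le(1+\gamma)\langle u,q\rangle\qquad\text{for all }q\in\Delta^\downarrow . \tag{6}
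$$
By linearity, it suffices to check this when $u$ is the indicator of the first $M$ ranks of a group. Then $\bar u$ is the indicator of the first $M'$ ranks, with $M\le M'\le(1+\gamma)M$. Prefix averages of $q$ are nonincreasing, which gives (6).

If the entries of $u$ lie in a fixed set of at most $K$ values, there are at most $\binom{J+K}{K}^m$ possible stretches. The sketches below are determined by the stretch and have the same level sets. So each cell has at most $mK+1$ blocks, and
$$
\log S\le CmK\log\big(e(1+J/K)\big). \tag{7}
$$

### B.3 Bounded losses

Let $k,l$ lie in one group. Comparing $z$ with its transposition, properness and symmetry give
$$
(z_k-z_l)\big(\ell(z,l)-\ell(z,k)\big)\ge0 .
$$
If $z_k=z_l$, symmetry makes the two losses equal. Thus $\ell(z)$ is nondecreasing within groups for $z\in\Delta^\downarrow$.

Let $u$ be $\mathbf 1-\ell(z)$ rounded up to multiples of $\gamma$, and set $b=(1+3\gamma)\mathbf 1-\bar u$. Then (S1) holds, and $b\le\ell(z)+3\gamma$ gives (S3). For $q\in\Delta^\downarrow$, (6) gives
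$$
\langle\bar u,q\rangle\le(1+\gamma)\big(1-\langle\ell(z),q\rangle+\gamma\big)\le1-\langle\ell(z),q\rangle+3\gamma .
$$
Hence $\langle b,q\rangle\ge\langle\ell(z),q\rangle\ge\langle\ell(q),q\rangle$, which is (S2).

Take $B=2$ and $K=\lceil2+6/\delta\rceil$. Then (7) gives $\log S\le Cm\delta^{-1}\log\log L$.

### B.4 Log loss

Let $w=\sqrt\delta$ and $z'_l=\max\{z_l,\gamma/L\}$. Define
$$
\log u_l=w\left(\left\lfloor\frac{\log z'_l}{w}+U\right\rfloor-U+\frac12\right),
\qquad b_l=-\log\frac{\bar u_l}{\sum_k\bar u_k}.
$$
Property (S1) is clear, and (S2) is Gibbs' inequality.

The variable $\log(u_l/z'_l)$ is uniform on an interval of length $w$ centered at zero. Thus $\mathbb E\log u_l=\log z'_l$ and $\mathbb Eu_l\le z'_le^{w^2/24}$. We also have $\sum_lz'_l\le1+\gamma$. Jensen's inequality and (6) with uniform $q$ now give
$$
\mathbb Eb_l\le-\log z'_l+\log\big((1+\gamma)^2e^{w^2/24}\big)\le-\log z_l+\delta/2 ,
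$$
which is (S3).

For fixed $U$, the entries of $u$ take at most $2+w^{-1}\log(L/\gamma)$ values. Since $L\ge1/\delta$, we may take $K=\lceil C\delta^{-1/2}\log L\rceil$. Then $J/K\le C\delta^{-1/2}$, and (7) gives $\log S\le CH$. Finally, $B=1+\log(L/\tau)\le8L/(\varepsilon\delta)$ suffices. ∎

## Appendix C. Proof of Theorem 3.3: Lower Bounds

### C.1 A general reduction

If the classifier may already be nearly optimal, preserving its loss forces the output to identify the input. Calibration then requires learning a separate bias for every identifiable input. We use classes $1$ and $2$, called *anchors*, to carry that bias.

Let $\mathcal A=\Delta$ for unrestricted learners, or $\mathcal A=\Delta^\downarrow$ for order-preserving learners. Take pairs $(z^i,p^i)\in\Delta\times\Delta$, $i\in[N]$, with $p^i_1=0.5$ and $p^i_2=0.3$. If $\mathcal A=\Delta^\downarrow$, require each $z^i$ to be strictly decreasing within groups. Define
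$$
\mathcal E_i(t)=\langle\ell(t),p^i\rangle-\inf_{t'\in\mathcal A}\langle\ell(t'),p^i\rangle,
\qquad A_i=\{t\in\mathcal A:\mathcal E_i(t)\le40\delta\}.
$$

**Lemma C.1.** *Let $\ell$ be symmetric and $\varepsilon\le1/120$. Suppose that*

1. *$\mathcal E_i(z^i)\le\delta$ for every $i$;*
2. *$t_1>0.4>t_2$ for every $i$ and every $t\in A_i$;*
3. *the sets $GA_i$ are pairwise disjoint.*

*Then a learner that satisfies (1) for all $G$-invariant laws needs $n>\sqrt N/(3600\varepsilon^2)$.*

*Proof.* Let $\eta=6\varepsilon\le0.05$, and suppose that $n\eta^2\le\sqrt N/100$. For $s\in\{-1,1\}^N$ or $s=0$, define $P_s$ by drawing $i\in[N]$ and $\sigma\in G$ uniformly and setting
$$
Z=\sigma z^i,\qquad Y\sim\sigma\big(p^i+\eta s_i(e_1-e_2)\big).
$$
When bounding distances between these laws, we may reveal $(i,\sigma)$, since this can only increase the distances.

*The output identifies the input.* Put
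$$
\beta(T)=\mathbb P_{i,\sigma}\big(\sigma^{-1}T(\sigma z^i)\notin A_i\big).
$$
The vector $\sigma^{-1}T(\sigma z^i)$ always lies in $\mathcal A$. Under $P_0$, its nonnegative excess $\mathcal E_i$ has mean at most $2\delta$, by (1) and assumption 1. Markov's inequality gives $\mathbb E_0\,\beta(T)\le0.05$.

Let $\bar P$ be the average of $P_s^n$ over uniform sign vectors. For independent uniform $s,s'$,
$$
1+\chi^2(\bar P\,\|\,P_0^n)=\mathbb E\Big(1+\frac{16\eta^2}{3N}\langle s,s'\rangle\Big)^n\le\exp\Big(\frac{(16n\eta^2/3)^2}{2N}\Big).
$$
Consequently,
$$
\mathrm{TV}(\bar P,P_0^n)\le0.02, \tag{8}
$$
and $\mathbb E\,\beta(T)\le0.07$ when the sample comes from $\bar P$.

*The signs remain unknown.* If two sign vectors differ in one place, the Kullback–Leibler divergence between their laws is at most
$$
\frac{4\eta^2}{N}\Big(\frac1{0.45}+\frac1{0.25}\Big)\le\frac{25\eta^2}{N}.
$$
By Pinsker's inequality, their $n$-fold products are within $0.36$ in total variation. Under the uniform prior, any estimator of $s_i$ therefore errs with probability at least $0.32$.

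Now draw $s$ uniformly, draw the sample from $P_s$, and let $s'$ be an independent draw from the posterior of $s$. Then $(s,T)$ and $(s',T)$ have the same law. The fraction $\rho$ of coordinates in which $s$ and $s'$ differ has mean at least $0.32$.

*One map cannot be calibrated for both sign vectors.* Define the equivariant test
$$
\varphi(t)_l=\tfrac12(s_j-s'_j)\,\mathbf 1\{t_l>0.4\}\quad\text{for }t\in GA_j,
$$
and let $\varphi=0$ elsewhere. Use $\varphi$ under $P_s$ and $-\varphi$ under $P_{s'}$. The sum of the two calibration errors is at least
$$
\eta\,\mathbb E_{i,\sigma}\big[(s_i-s'_i)\langle\varphi(T(Z)),\sigma(e_1-e_2)\rangle\big].
$$
The integrand is zero if $s_i=s'_i$. It equals $2$ if $s_i\ne s'_i$ and $\sigma^{-1}T(Z)\in A_i$. It is always at least $-2$. The sum is thus at least $2\eta(\rho-2\beta(T))$.

Taking expectations gives $2\varepsilon\ge2\eta(0.32-0.14)=2.16\,\varepsilon$, a contradiction. ∎

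The constructions below use the Gilbert–Varshamov bound in the following form. For $q\ge2$ and $k\ge1$, there is a *code* in $[q]^k$ with at least $q^{k/6}$ words, any two of which differ in at least $k/4$ places.

The anchors receive masses $0.5$ and $0.3$. All other positions are called *free* and share mass $0.2$. Unused positions receive zero.

### C.2 Brier loss

Take $\mathcal A=\Delta$ and $p^i=z^i$, so that $\mathcal E_i(t)=\|t-z^i\|_2^2$. Assumptions 1 and 2 hold for small $\delta$. By the rearrangement inequality, the distance between the orbits of two vectors in $\Delta^\downarrow$ equals the distance between the vectors. It therefore suffices to construct $e^{cH}$ sorted vectors with squared distances above $160\delta$.

**Case $m\delta\ge1$.** Let $k=\lfloor10^{-4}/\delta\rfloor$ and $q=\lfloor(m-2)/k\rfloor\ge em\delta$. Arrange $kq$ groups without anchors in $k$ rows of length $q$. A codeword in $[q]^k$ selects one group per row. Give mass $1/(5k)$ to the first position of each selected group.

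Squared distances are at least $1/(50k)>160\delta$, and $\log N\ge(k/6)\log q\ge cH$.

**Case $m\delta<1$.** Let
$$
c_1=10^{-7},\qquad m'=\min\{m,\lfloor c_1/\delta\rfloor\},\qquad r=\big\lfloor(c_1/(m'\delta))^{1/3}\big\rfloor\ge1 .
$$
Then $2r+2\le4(m\delta)^{-1/3}$, so every group has at least $2r$ free positions. In each of $m'$ groups, give the first $2r$ free positions the masses $2ra,(2r-1)a,\dots,a$, where $m'ar(2r+1)=1/5$.

Divide these positions into consecutive pairs. A binary codeword of length $m'r$ specifies the pairs in which mass $a/4$ moves from the second position to the first. The vectors remain sorted. Their squared distances are at least
$$
\frac{m'r}{4}\cdot\frac{a^2}{8}\ge\frac1{7200\,m'r^3}>160\delta .
$$
Finally, $\log N\ge(m'r/6)\log2\ge c\,m^{2/3}\delta^{-1/3}$.

### C.3 Bounded losses

Let $k=\lfloor10^{-5}/\delta\rfloor$ and $q=\lfloor\delta\log L\rfloor\ge\lfloor\sqrt{\log L}\rfloor$. Take a code in $[q]^{m\times k}$. For a word $x$, a group $g$ and $j\in[k]$, define
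$$
M^x_{g,2j-1}=33^{(2j-2)q+x_{gj}},\qquad M^x_{g,2j}=33^{2jq+1-x_{gj}} .
$$
The exponent of $M^x_{g,i}$ lies in $((i-1)q,iq]$. All these numbers are at most $\sqrt L-2$.

Let $\mathbf 1_{g,M}$ indicate the first $M$ free positions of group $g$. On the free positions, set
$$
z^x=\frac1{10mk}\sum_{g,i}\frac{\mathbf 1_{g,M^x_{g,i}}}{M^x_{g,i}},
\qquad
a^x=\frac1{2k}\sum_{g,i}\mathbf 1_{g,M^x_{g,i}} .
$$
Let $a^x=1$ on the anchors. Both vectors are sorted, and
$$
\langle a^{x'},z^x\rangle=0.8+\frac1{20mk^2}\sum_g\sum_{i,i'=1}^{2k}\min\Big\{1,\frac{M^{x'}_{g,i'}}{M^x_{g,i}}\Big\}.
$$
Terms with $i'>i$ equal one. Terms with $i'<i$ are at most $33^{-(i-i')}$, so they total at most $2mk/32$. The diagonal terms equal one when $x'=x$. Each place where $x'$ and $x$ differ makes one diagonal term at most $1/33$. For distinct codewords, it follows that
$$
\langle a^x-a^{x'},z^x\rangle\ge\frac1{20mk^2}\Big(\frac{mk}4\cdot\frac{32}{33}-\frac{mk}{16}\Big)\ge\frac1{120k}. \tag{9}
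$$
By rearrangement, (9) also holds with $a^{x'}$ replaced by any $\sigma a^{x'}$.

Call a pair $(x,\sigma)$ *optimal at $t$* if it maximizes $\langle\sigma a^x,t\rangle$ over codewords and $\sigma\in G$. Let $\ell_0(t)$ be the average of $\mathbf 1-\sigma a^x$ over the optimal pairs. This loss is proper and symmetric. So is
$$
\ell(t,l)=\tfrac12\ell_0(t,l)+\tfrac14\|t-e_l\|_2^2\in[0,1].
$$

Apply Lemma C.1 with $\mathcal A=\Delta$ and $p^x=z^x$. Properness gives assumption 1, and the Brier term gives assumption 2.

For $t\in A_x$, the excess of $\ell_0$ is at most $80\delta$. By (9), the fraction of optimal pairs at $t$ whose codeword is not $x$ is at most $9600k\delta<1/2$. This fraction is unchanged when $t$ is permuted by $G$, so assumption 3 holds. Finally, $\log N\ge(mk/6)\log q\ge cH$.

### C.4 Log loss

Take $\mathcal A=\Delta^\downarrow$, $r=\lfloor10^{-4}\delta^{-1/2}\rfloor$ and $J=\lfloor\frac14\log_4L\rfloor$.

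**Construction.** In every group, lay out consecutive *units* of free positions, indexed lexicographically by $(j,i)\in[J]\times[r]$. Unit $(j,i)$ has length $M=6r4^j$. The total length is at most $8r^24^J\le\sqrt L-2$.

Take a code in $[r]^{mJr}$, so that each word assigns a symbol to every unit. Let $w=2/(15mJr)$. For a unit $(j,i)$ with symbol $\xi$, put
$$
v_i=2-\frac{i-1/2}{r},\qquad \alpha=\frac{2r+\xi}{6r}\in\Big(\frac13,\frac12\Big].
$$
Define $y^x$ to equal
$$
\frac wM\Big(v_i+\frac{1-\alpha}{2r}\Big)\ \text{ on the first $\alpha M$ positions},\qquad
\frac wM\Big(v_i-\frac{\alpha}{2r}\Big)\ \text{ on the rest}.
$$
The unit has mass $wv_i$, and these masses sum to $0.2$. The entries lie in $(w/M,2w/M)$, and $y^x\in\Delta^\downarrow$. The logarithms of the two values in a unit differ by at least $1/(4r)$.

Obtain $p^x$ from $y^x$ by moving the mass of each constant step to the last position of that step. Let $z^x=e^{-\delta}y^x+(1-e^{-\delta})\nu$, where $\nu\in\Delta$ is strictly decreasing.

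**Excess loss.** Let $t\in\Delta^\downarrow$ have finite loss under $p^x$. It is then positive on the support of $y^x$. Let $Q_x(k)\ge0$ be the partial sums of $y^x-p^x$ within a group. Summation by parts gives
$$
\langle\ell(t)-\ell(y^x),p^x\rangle
=\sum_l\Big(y^x_l\log\frac{y^x_l}{t_l}-y^x_l+t_l\Big)+\sum_kQ_x(k)\log\frac{t_k}{t_{k+1}}. \tag{10}
$$
The last sum runs over adjacent support positions in the same group.

All terms are nonnegative, so (10) equals $\mathcal E_x(t)$. Assumption 1 follows from $z^x\ge e^{-\delta}y^x$. The first sum is $\mathrm{KL}(y^x\|t)$, so Pinsker's inequality gives assumption 2.

**Separation.** Consider a unit in which the symbols of $x$ and $x'$ differ, and number its positions $1,\dots,M$. Put $D=\log(t_{M/6}/t_{5M/6})$. We bound the contribution of this unit to $\mathcal E_x(t)+\mathcal E_{x'}(t)$.

Suppose first that $D>1/(8r)$. The two breakpoints are at least $M/(6r)$ apart. For $M/6\le k<5M/6$, one of $Q_x(k),Q_{x'}(k)$ is therefore at least $w/(6r)$: before the later breakpoint use the word with that breakpoint, and from there on use the other word. The contribution is at least $w/(48r^2)$.

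Suppose next that $D\le1/(8r)$. Pair each $k\in(M/6,M/3]$ with $k+M/2$. The two positions lie on different steps of $y^x$, so their values of $\log(y^x_l/t_l)$ differ by at least $1/(8r)$. One of these values has absolute value at least $1/(16r)$. We have $e^{-s}-1+s\ge s_0^2/3$ whenever $|s|\ge s_0$ and $0<s_0\le1$. The $M/6$ pairs thus contribute at least
$$
\frac M6\cdot\frac wM\cdot\frac1{3(16r)^2}=\frac{w}{4608r^2}.
$$

Distinct words differ in at least $mJr/4$ units. Hence
$$
\mathcal E_x(t)+\mathcal E_{x'}(t)\ge\frac1{138240\,r^2}>80\delta ,
$$
and the sets $A_x$ are disjoint. Each orbit contains exactly one sorted vector, so assumption 3 holds. Finally, $\log N\ge(mJr/6)\log r\ge cH$ for small $\delta$.

In all three cases, Lemma C.1 gives $n\ge\varepsilon^{-2}e^{cH}/3600$. Since $H\to\infty$ uniformly as $\delta\to0$, decreasing $c$ and $c_0$ absorbs the factor $3600$. ∎

## Appendix D. Proof of Proposition 3.4: Expressivity

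Let $F^*:\Delta\to\Delta$ be equivariant and order-preserving, so that it maps $\Delta^\downarrow$ into itself. Let $F:\Delta\to\Delta$ be equivariant and $\Lambda$-Lipschitz.

Let $u$ be the rounding of $z^\downarrow$ from Appendix B.1, and let $\tilde u$ be its Euclidean projection onto $\Delta$. This is also the projection of $-b/2$, so it depends only on the cell. By equivariance and (P3), the vector $q^\kappa=\Pi F(\tilde u)$ is sorted and constant on blocks. Since projections are nonexpansive,
$$
\|q^\kappa-F^*(z^\downarrow)\|_2\le\Lambda\|u-z^\downarrow\|_2+\|F(z)-F^*(z)\|_2 .
$$

The vector $\ell(q^\kappa)$ is constant on blocks and satisfies (S1) and (S2). Thus (4) holds with this vector in place of $b$ and with $B=2$. The Brier loss is $3$-Lipschitz on $\Delta$. With (5) and $\mathbb EW\le\varepsilon$, we obtain
$$
\mathbb E\,\ell(T(Z),Y)\le\mathbb E\,\ell(F^*(Z),Y)+3\,\mathbb E\|F(Z)-F^*(Z)\|_2+3\Lambda\sqrt\delta+2\varepsilon .
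$$
Taking $F=F^*$ proves the first claim.

For the second claim, approximate $F^*$ in $L^1$ of the law of $\sigma Z$ by a Lipschitz map into $\Delta$, and average that map over $G$ to make it equivariant. This makes $\mathbb E\|F(Z)-F^*(Z)\|_2$ arbitrarily small. Then let $\varepsilon,\delta\to0$. ∎

## Appendix E. Proof of Theorem 4.1: Evaluation

**Upper bound.** Use the Brier sketch with $\delta=\varepsilon^2$. Omit the top group from the cells, and do not split off its first position. Call a map *cellwise* if it has the form $z\mapsto\sigma_z^{-1}x^{\kappa(z)}$ with every $x^\kappa$ constant on blocks. Tied entries are rounded equally, so cellwise maps are equivariant.

Write $\|\cdot\|$ for the $L^2$ norm under the law of $Z$. The Brier loss of an equivariant map $F$ is unchanged by random relabeling. It therefore equals $\|F-\pi_G\|^2$ plus a constant.

The cellwise map $\bar F$ built from the vectors $p^\kappa$ minimizes the Brier loss among cellwise maps. Compare it with the cellwise map $z\mapsto\sigma_z^{-1}\pi_G(\tilde u)$, where $\tilde u$ is as in Appendix D. By (5),
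$$
\mathbb E_U\|\bar F-\pi_G\|\le2\sqrt h\le0.82\,\varepsilon .
$$
The cellwise map $\hat F$ built from the vectors $\hat p^\kappa$ satisfies $\|\hat F-\bar F\|^2\le W$.

On $n$ further predictions $Z'_1,\dots,Z'_n$, define
$$
\hat\theta^2=\frac1n\sum_{i=1}^n\|Z'_i-\hat F(Z'_i)\|_2^2 .
$$
The summands lie in $[0,2]$. The triangle inequality, (2) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ give
$$
\mathbb E|\hat\theta-\theta|\le0.82\,\varepsilon+(4S/n)^{1/4}+n^{-1/4}.
$$
This is at most $\varepsilon$ once $n\ge CS\varepsilon^{-4}$. Appendix B.1 bounds this threshold by $\exp(CH_{\rm Br}(m,\varepsilon^2))$.

**Lower bound.** Take the vectors of Appendix C.2 with $\delta=\varepsilon^2$, and the laws $P_s$ of Lemma C.1 with $\eta=3\varepsilon$. On the support,
$$
\pi_G(\sigma z^i)=\sigma z^i+\eta s_i\,\sigma(e_1-e_2).
$$
The perturbations at two support points differ by at most $2\sqrt2\,\eta<9\varepsilon$. They can differ only if the indices $i$ differ or the anchor positions differ. In those cases the points are at least $\min\{12\varepsilon,0.1\}=12\varepsilon$ apart. Thus $\pi_G$ is $2$-Lipschitz on the support.

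By Kirszbraun's theorem, it extends to $\mathbb R^L$ with the same Lipschitz constant. Projecting the values onto $\Delta$ and averaging over $G$ gives an admissible version.

Now $\theta=0$ under $P_0$, and $\theta=3\sqrt2\,\varepsilon$ under every $P_s$ with $s\in\{-1,1\}^N$. If $n\eta^2\le\sqrt N/100$, then (8) shows that the risks of any estimator under $P_0^n$ and $\bar P$ sum to at least $0.98\cdot3\sqrt2\,\varepsilon>2\varepsilon$. Hence
$$
n>\frac{\sqrt N}{900\varepsilon^2}\ge\exp\big(cH_{\rm Br}(m,\varepsilon^2)\big).\qquad∎
$$
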